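# Gradient Estimation in Stochastic Computation Graphs from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient theorem of Schulman, Heess, Weber and Abbeel gives an unbiased estimator for the gradient of the expected cost of a stochastic computation graph. Its usual proofs differentiate a product of densities, or of likelihood ratios, under an integral sign. We give a proof that omits this step. The inequality $1+\log u\le u$ bounds the error of a surrogate loss by a nonnegative function that vanishes at the current parameter. That function has zero gradient there, so the surrogate and the objective have the same gradient. The argument covers discrete and continuous nodes, signed and parameter-dependent costs, moving supports, and simulators that have no density. On finite sample spaces it proves the theorem exactly as stated. On infinite ones the statement needs an integrability hypothesis, and ours is weaker than the usual term-by-term domination.

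## 1 Introduction

Policy gradient methods and variational inference both optimize an expectation whose distribution depends on the parameters. Schulman et al. [1] showed that one formula supplies the gradient for all such problems. Each random choice contributes its score times the costs downstream of it, and each cost contributes its own derivative.

The shortest proofs we know [1, 2] write the expectation as an integral, move the derivative inside, expand the derivative of the joint density, and divide by that density to recover an expectation. The algebra is brief, but the exchange of derivative and integral is equivalent to the formula being proved. The usual way to justify it is to dominate the derivative of a product over the whole graph, uniformly over nearby parameters.

This note makes three contributions:

- We prove the theorem from one inequality and the fact that a gradient vanishes at a minimum. The proof neither differentiates nor dominates a product of densities.
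- We state the regularity that is needed. For bounded costs it is one first-moment bound per node, under the sampling distribution alone.
- We show that this hypothesis follows from the usual one, and that it can hold when no dominating function for the joint density exists.

The inequality is the one behind the EM algorithm, and Section 4 describes its earlier uses. The proof itself consists of the two displayed formulas in Appendix A.

## 2 Preliminaries

The parameter $\theta$ ranges over a small open ball $U\subset\mathbb R^d$ centered at $\hat\theta$, the value used for sampling. Put $h=\theta-\hat\theta$. A hat denotes evaluation at $\hat\theta$, so $\hat{\mathbb E}$ is expectation under the sampling distribution. Gradients are taken in $\theta$ with the sample held fixed, and are evaluated at $\hat\theta$ unless we say otherwise. All functions are measurable in the sample.

### 2.1 A Single Random Variable

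We use one fact from analysis, the rule behind ordinary stochastic gradient descent. Let $F(\theta,x)$ be differentiable at $\hat\theta$ for almost every $x$. Suppose that $|F-\hat F|\le Y\|h\|$ on $U$, with $\hat F$ and $Y$ integrable. Then

$$\nabla\hat{\mathbb E}[F]=\hat{\mathbb E}[\nabla F]. \tag{1}$$

Indeed, $|F-\hat F-h\cdot\nabla F|/\|h\|$ is at most $2Y$ and tends to zero, so dominated convergence applies. The distribution in (1) does not move with $\theta$.

To see how we handle a distribution that does move, let $x$ have a positive density $p$ depending on $\theta$, and let $|f|\le M$. The function $p-\hat p\,(1+\log(p/\hat p))$ is nonnegative, and its integral is $\mathrm{KL}(\hat p\,\|\,p)$. Therefore

$$\Big|\mathbb E_\theta[f]-\hat{\mathbb E}\big[f\,(1+\log(p/\hat p))\big]\Big|\le M\,\mathrm{KL}(\hat p\,\|\,p).$$

The divergence attains its minimum, zero, at $\hat\theta$. If it is differentiable there, it is $o(\|h\|)$. To first order, the expectation under the moving distribution then equals one under a fixed distribution, which is the setting of (1).

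### 2.2 Stochastic Computation Graphs

**Definition 1** (after [1]). A *stochastic computation graph* is a finite directed acyclic graph in which each node is an input, a function of its parents, or a random draw given its parents. We write $\mathcal S$ for the random nodes, and $\mathcal C$ for a chosen set of real-valued deterministic nodes called *costs*.

Write $v\prec w$ if a directed path leads from $v$ to $w$. Write $v\prec^D w$ if some such path has only deterministic interior nodes. Once the values of the stochastic nodes are fixed, a cost or a conditional law at a node $w$ can vary with the input $\theta$ only if $\theta\prec^D w$.

Each stochastic node with $\theta\prec^D w$ has a conditional density $p_w$, which is $p(w\mid\mathrm{DEPS}_w)$ in the notation of [1]. It is taken with respect to a fixed $\sigma$-finite measure $\mu_w$, such as counting or Lebesgue measure. The other stochastic nodes may have arbitrary conditional laws.

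For a cost $c$, set

$$W_c=\{w\in\mathcal S:\ \theta\prec^D w,\ w\prec c\},\qquad P=\prod_{w\in W_c}p_w .$$

A *sample* for $c$ is an assignment of values to its stochastic ancestors. Integrate over these nodes in topological order, using $\mu_w$ for $w\in W_c$ and the node's own conditional law otherwise. This defines a measure $\nu$ that does not involve $\theta$. By the definition of sampling from the graph,

$$\mathbb E_\theta[f]=\int fP\,d\nu \tag{2}$$

for functions $f$ of $\theta$ and the sample. Pointwise hypotheses below need only hold outside a $\nu$-null set. "Almost surely" refers to the sampling distribution.

### 2.3 A Simple Example

Differentiability alone does not make the estimator unbiased. Let $x\in\{1,2,\dots\}$ have probabilities $2^{-x}$, and let

$$c=2^x\,\theta^3(1+\theta^2)^{-x}.$$

This cost is smooth in $\theta$, and summing the geometric series gives $\mathbb E_\theta[c]=\theta$. At $\hat\theta=0$ the true derivative is $1$, while the estimator $\nabla c$ is $0$ for every sample. Every correct version of the theorem on infinite sample spaces therefore needs a hypothesis beyond the one stated in [1].

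## 3 Main Results

### 3.1 Gradient Estimators

The first condition is what the edge-by-edge differentiability requirement of [1] provides through the chain rule.

**Condition 1 (Differentiability).** For each cost $c$ and each fixed sample, $c$ and the densities $p_w$, $w\in W_c$, are differentiable at $\hat\theta$.

For the second, give each cost the weight

$$\rho=\max\Big\{0,\ 1+\sum_{w\in W_c}\log\frac{p_w}{\hat p_w}\Big\}.$$

Here $\log0=-\infty$, and we put $\rho=0$ on samples with $\hat P=0$.

**Condition 2 (Integrability).** Each cost $c$ has an envelope $B\ge|c|$, a function of $\theta$ and the sample that is differentiable at $\hat\theta$, such that:

- **(a)** $\mathbb E_\theta[B]$ is finite on $U$ and differentiable at $\hat\theta$;
- **(b)** for $f=c$ and $f=B$, almost surely $|f\rho-\hat f|\le Y\|h\|$ on $U$, where $\hat{\mathbb E}[Y]<\infty$.

For a bounded cost we can take $B$ constant, and (a) is automatic. For a cost of one sign we can take $B=\pm c$, and (a) says only that the gradient being estimated exists. No formula for a derivative is assumed.

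Let $\hat Q_w=\sum_{c\in\mathcal C,\ w\prec c}\hat c$ be the sampled cost downstream of $w$.

**Theorem 1.** *Under Conditions 1 and 2, the expected total cost is differentiable at $\hat\theta$, and*

$$\nabla\,\mathbb E_\theta\Big[\sum_{c\in\mathcal C}c\Big]
=\hat{\mathbb E}\Bigg[\sum_{\substack{w\in\mathcal S\\ \theta\prec^D w}}\hat Q_w\,\nabla\log p_w+\sum_{\substack{c\in\mathcal C\\ \theta\prec^D c}}\nabla c\Bigg] \tag{3}$$

$$=\hat{\mathbb E}\Bigg[\sum_{c\in\mathcal C}\hat c\sum_{w\in W_c}\nabla\log p_w+\sum_{\substack{c\in\mathcal C\\ \theta\prec^D c}}\nabla c\Bigg]. \tag{4}$$

The proof is in Appendix A.

These are the two identities of [1, Theorem 1]. That paper allows any differentiable integrand to be differentiated under the integral sign. Under the same convention Condition 2 can be dropped, since the convention grants everything our proof draws from it, with $B=\sqrt{1+c^2}$. Section 2.3 shows that the convention can fail, so we record when the condition actually holds.

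**Proposition 1.** *Assume Condition 1. After shrinking $U$ if necessary, a cost $c$ satisfies Condition 2 in each of the following cases.*

1. *Every stochastic node takes values in a fixed finite set.*
2. *We have $|c|\le M$ on $U$. Almost surely, $|c-\hat c|$ and each $|\log p_w-\log\hat p_w|$, $w\in W_c$, are at most $Z\|h\|$ on $U$, where $\hat{\mathbb E}[Z]<\infty$.*
3. *The functions $c$ and $P$ are differentiable throughout $U$, $\hat{\mathbb E}|\hat c|<\infty$, and some $\nu$-integrable $g$ satisfies*
$$(1+|c|)\,\|\nabla P\|+P\,\|\nabla c\|\le g\quad\text{throughout }U.$$

The proof is in Appendix B.

Case 1 is the original statement with nothing added. Case 3 is the textbook hypothesis that justifies the calculation in [1] term by term, for the cost and for constants. Case 2 is checked one node at a time, and Appendix C shows that it cannot be reduced to domination of the joint density.

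### 3.2 Surrogate Loss Functions

Almost surely, $\sum_c c\rho$ has the same gradient at $\hat\theta$ as the surrogate loss $\sum_w\hat Q_w\log p_w+\sum_c c$ of [1]. Both gradients equal the integrand of (3), so backpropagation through either expression is unbiased. The proof also controls the surrogate away from $\hat\theta$.

**Corollary 1.** *If $|c|\le M$, then, with no differentiability assumption,*

$$\big|\mathbb E_\theta[c]-\hat{\mathbb E}[c\rho]\big|\le M\,\mathrm{KL}(\hat P\,\|\,P).$$

## 4 Related Work

The combined score function and pathwise estimator predates the graph formalism. L'Ecuyer [2] derives it by a change of measure and gives sufficient conditions for unbiasedness. Glynn and L'Ecuyer [3] and Rhee and Glynn [4] develop conditions for Markov chains, including infinite horizons, which we do not treat. The product of likelihood ratios also underlies DiCE [5]. Weber et al. [6] restate the theorem subject to regularity conditions. Storchastic [7] and ADEV [8] prove correctness for broader families of estimators, by induction and by logical relations respectively.

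Our ingredients come from the literature on EM [9]. There, it is standard to obtain Fisher's identity from the fact that a lower bound touches the likelihood [10, Chapter 10]. Dayan and Hinton [11] brought such bounds to reinforcement learning, and their connection with policy gradients appears in [12, 14]. Appendix B of [1] uses $1+\log u\le u$ to build a majorizer, for negative costs with no direct dependence on $\theta$, but does not use it to prove the theorem. Controlling a signed integrand through an envelope with a well-behaved integral is in the spirit of Pratt's lemma [15].

The closest work is that of Le Roux [13]. He uses the weight $1+\log(p/\hat p)$, checks its tangency by direct differentiation, and observes that shifting the rewards changes the bound by a multiple of the KL divergence. Corollary 1 is essentially that observation applied to both signs. Our contribution is to use the two-sided bound, with a general envelope, as the proof of the graph theorem, including the existence of the gradient.

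Compared with [1], the argument removes the exchange of limits for the joint density, the product rule over nodes, and the conversion of density derivatives back into an expectation. Compared with reweighting the sampling distribution by likelihood ratios, it removes absolute continuity and the bound on their product. It needs no induction over the graph.

The simplification has two limits. If a dominating function for the joint density is simply assumed, the older calculation also takes only a few lines, and we do not claim a lower line count in that setting. For unbounded costs, Condition 2(a) must also be checked. Appendix C does this for a Gaussian chain without differentiating any integral.

## 5 Conclusion

The gradient theorem for stochastic computation graphs follows from a tangency. The error of the surrogate is an integral against a nonnegative measure that vanishes at the sampling parameter. The only derivative that has to be computed is that of the surrogate under a fixed distribution, which is also the one that an implementation computes.

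## Appendix A: Proofs

**Theorem 1.** Fix a cost $c$. Almost surely $\rho=1$ at $\hat\theta$, and the maximum defining $\rho$ is inactive nearby. By Condition 2, rule (1) applies to $f\rho$ for $f=c$ and $f=B$, and gives

$$\nabla\hat{\mathbb E}[f\rho]=\hat{\mathbb E}\Big[\nabla f+\hat f\sum_{w\in W_c}\nabla\log p_w\Big]. \tag{5}$$

Since $1+\log u\le u$, we have $0\le\hat P\rho\le P$. Hence, by (2),

$$\big|\mathbb E_\theta[c]-\hat{\mathbb E}[c\rho]\big|
=\Big|\int c\,(P-\hat P\rho)\,d\nu\Big|
\le\int B\,(P-\hat P\rho)\,d\nu
=\mathbb E_\theta[B]-\hat{\mathbb E}[B\rho]. \tag{6}$$

The right side is nonnegative, vanishes at $\hat\theta$, and is differentiable there by Condition 2(a) and (5). Its gradient is therefore zero, so it is $o(\|h\|)$. Thus $\mathbb E_\theta[c]$ is differentiable at $\hat\theta$, with the gradient given by (5) for $f=c$.

Summing over costs gives (4), because $\nabla c=0$ unless $\theta\prec^D c$. Grouping the terms $\hat c\,\nabla\log p_w$ by $w$ gives (3). ∎

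**Corollary 1.** Inequality (6) uses no derivatives. With $B=M$, its right side is $M\,\hat{\mathbb E}[1-\rho]\le M\,\hat{\mathbb E}[\log(\hat P/P)]$. ∎

## Appendix B: Checking the Integrability Condition

We prove Proposition 1, beginning with its second case.

**Case 2.** Take $B=M$, so that (a) holds. For $f=c$ and $f=B$,

$$|f\rho-\hat f|\le|f|\,|\rho-1|+|f-\hat f|\le|f|\sum_{w\in W_c}\Big|\log\frac{p_w}{\hat p_w}\Big|+|f-\hat f|. \tag{7}$$

So (b) holds with $Y=(M|W_c|+1)Z$.

**Case 1.** There are finitely many samples. By Condition 1, $c-\hat c=O(\|h\|)$ on each of them, so $c$ is bounded on a small ball. Likewise $\log p_w-\log\hat p_w=O(\|h\|)$ on each sample of positive probability. Case 2 applies with a constant $Z$.

**Case 3.** This case compares our hypothesis with the usual one, and it uses ordinary domination to check (a). Take $B=\sqrt{1+c^2}$. Then $B\le1+|c|$ and $\|\nabla B\|\le\|\nabla c\|$. For $f=c$ and $f=B$, it follows that

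$$|f|\,\|\nabla P\|+P\,\|\nabla f\|\le g\quad\text{throughout }U.$$

In particular $|BP-\hat B\hat P|\le g\|h\|$. The proof of (1), applied to the measure $\nu$, gives (a).

For (b), fix a sample with $\hat P>0$. The function $f\rho$ is continuous on $U$ and vanishes where $P\le\hat P/e$. Where $P>\hat P/e$, it is differentiable, and

$$\|\nabla(f\rho)\|\le\rho\,\|\nabla f\|+|f|\,\frac{\|\nabla P\|}{P}\le\frac{P\|\nabla f\|+e\,|f|\,\|\nabla P\|}{\hat P}\le\frac{e\,g}{\hat P}.$$

So $f\rho$ is Lipschitz on $U$ with constant $Y=eg/\hat P$, and $\hat{\mathbb E}[Y]\le e\int g\,d\nu<\infty$. ∎

If only $\nabla P$ and the sum $\nabla(cP)$ are dominated, Appendix A still applies with $P/\hat P$ in place of $\rho$. This is because $BP=\|(P,cP)\|$ inherits an integrable Lipschitz constant. That variant has no advantage over the usual proof.

## Appendix C: Examples

### C.1 An Unbounded Cost on a Gaussian Chain

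Let $x_0=0$ and $x_t\sim N(m(x_{t-1},\theta),1)$ for $t=1,\dots,T$. Suppose that $m$ is differentiable in $\theta$, with $|m(y,\theta)|+\|\nabla m(y,\theta)\|\le K(1+|y|)$ on $U$. Let $c(x)$ be any cost, possibly discontinuous, with $|c|\le K(1+\|x\|^2)$.

Put $\epsilon_t=x_t-m(x_{t-1},\theta)$. Since $|x_t|\le|\epsilon_t|+K(1+|x_{t-1}|)$, the function

$$B=C\Big(1+\sum_t\epsilon_t^2\Big)$$

is an envelope for a large enough constant $C$. Under $\mathbb E_\theta$ each $\epsilon_t$ is standard normal. So $\mathbb E_\theta[B]=C(1+T)$ is constant, and (a) holds.

The quantities $B$, $\|\nabla B\|$ and $\|\nabla\log p_{x_t}\|$ are all $O(1+\|x\|^2)$, uniformly on $U$. By (7), part (b) holds with $Y$ a multiple of $(1+\|x\|^2)^2$, which is integrable.

### C.2 A Model with No Dominating Function

Let $\hat\theta=0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(3/4,3/2)$ and has $\psi(1)=1$. Define a distribution on the positive integers by

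$$p(n)=4^{-n}\,(2^n/n)^{\psi(2^n\theta)}\qquad(n\ge2),$$

with the remaining mass on $1$. Let $c=\mathbf 1\{x\ge2\}$.

For each $\theta$, at most one $n\ge2$ has $p(n)\ne\hat p(n)$, and that $n$ satisfies $2^{-n}<2|\theta|$. Hence $p(1)>1/2$ and $|p(1)-\hat p(1)|\le2|\theta|/n$. This is $o(|\theta|)$, since $n\to\infty$ as $\theta\to0$. Every other probability is constant near $0$, so Condition 1 holds.

Case 2 of Proposition 1 applies with $Z(1)=2$ and $Z(n)=n2^{n+1}$, because $\sum_n4^{-n}Z(n)<\infty$. So Theorem 1 covers this model.

However, at $\theta=2^{-n}$ the difference quotient of $cp$ at $x=n$ equals $1/n-2^{-n}$, and these numbers have infinite sum. No integrable function dominates the difference quotients, either for the density or for the likelihood ratio.
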